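\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\ri}{ri}

\numberwithin{equation}{section}
\title[Uniqueness and well-posedness for split equilibria]{When uniqueness implies well-posedness for the split equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, in arbitrary real Banach spaces, all constraints for which every uniquely solvable monotone split equilibrium problem is well-posed. The constraint sets $C$, $Q$ and the operator $A$ have this property if and only if every bounded sequence $\{x_n\}$ in $C$ with $d(Ax_n,Q)\to0$ has a convergent subsequence. This gives the exact range of validity of a finite-dimensional theorem of Dey, Vetrivel and Xu and settles their question on infinite-dimensional spaces. We also show that the lower semicontinuity assumption of their theorem can be deleted. Necessary and sufficient conditions are obtained as well for a prescribed solution, for weak well-posedness, for Levitin--Polyak well-posedness by perturbations, and for split variational inequalities in Hilbert spaces. Examples accompany the results.
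\end{abstract}

\maketitle

%======================================================================
\section{Introduction}\label{Sec:1}

Well-posedness expresses the requirement that points which almost solve a variational problem be close to a solution. For minimization problems the notion goes back to Tykhonov \cite{Ty}, who asked for a unique minimizer to which all minimizing sequences converge. Levitin and Polyak \cite{LP} allowed the sequences to violate the constraints slightly, Furi and Vignoli \cite{FV} gave metric characterizations, and Lucchetti and Patrone \cite{LuP} carried the theory over to variational inequalities. A recurring theme is that, for convex or monotone problems in finite dimensions, unique solvability already implies well-posedness (see \cite{DZ,FHY,Lu}).

Let $X$ and $Y$ be real Banach spaces, let $C\subset X$ and $Q\subset Y$ be nonempty closed convex sets, and let $A:X\to Y$ be a bounded linear operator. Given $F:X\to X^*$ and $G:Y\to Y^*$, the split variational inequality (SVI) asks for $(x,y)\in C\times Q$ with
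\begin{equation}\label{SVI}
y=Ax,\qquad \langle Fx,p-x\rangle\ge0\quad\forall p\in C,\qquad \langle Gy,q-y\rangle\ge0\quad\forall q\in Q.
\end{equation}
It is due to Censor, Gibali and Reich \cite{CGR}, and its well-posedness was investigated by Hu and Fang \cite{HF}. Multivalued and abstract split problems are treated in \cite{DR,SSX}.

Replacing an operator by a bifunction leads to the equilibrium problem \cite{BO}, whose well-posedness was studied by Bianchi, Kassay and Pini \cite{BKP}. Given $f:C\times C\to\R$ and $g:Q\times Q\to\R$, the split equilibrium problem (SEP) asks for $(x,y)\in C\times Q$ with
\begin{equation}\label{SEP}
y=Ax,\qquad f(x,p)\ge0\quad\forall p\in C,\qquad g(y,q)\ge0\quad\forall q\in Q.
\end{equation}

Dey, Vetrivel and Xu \cite[Theorem 4.1]{DVX} proved that the SEP \eqref{SEP} is well-posed exactly when it has a unique solution, under two sets of assumptions. First, $X$ and $Y$ are finite-dimensional Hilbert spaces. Second, $f$ and $g$ are monotone, hemicontinuous, nonnegative on the diagonal, and convex and lower semicontinuous in the second variable. Dey, Gibali and Reich \cite[Theorem 8]{DGR} obtained the corresponding equivalence for Levitin--Polyak well-posedness by perturbations, again with both spaces finite-dimensional. It is asked in \cite[Section 5]{DVX} whether the theorem holds in infinite-dimensional Hilbert spaces.

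It cannot hold there without some restriction. The convex function $\sum_k\xi_k^2/k$ on $\ell_2$ has a unique minimizer, and yet the unit vectors form a minimizing sequence. Examples of this kind are classical \cite{DZ,Lu}, and we claim no novelty for this observation. The problem that remains is to find the triples $(C,Q,A)$ for which the theorem is true. We solve it in all Banach spaces, without reflexivity or separability. If $C\cap A^{-1}(Q)\neq\emptyset$, then the theorem holds for $(C,Q,A)$ if and only if
\begin{equation}\tag{K}\label{K}
\begin{gathered}
\text{every bounded sequence $\{x_n\}\subset C$ with $d(Ax_n,Q)\to0$}\\
\text{has a norm convergent subsequence.}
\end{gathered}
\end{equation}
This condition can hold when neither $C$ nor $Q$ is locally compact, and it can fail when $C\cap A^{-1}(Q)$ is a single point. We also improve the theorem in its original finite-dimensional setting, where lower semicontinuity turns out to be superfluous.

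Our sufficiency proofs use the familiar device of pulling an approximate sequence back along segments towards a solution, as in \cite{DGR,DVX,FHY}. The necessity of \eqref{K} rests on the criterion of Kadec and Pe{\l}czy\'nski \cite{KP} for the existence of basic sequences. Building convex counterexamples from special sequences in a Banach space is itself a well-established technique; see \cite{BV}.

Section \ref{Sec:2} contains the definitions and tools. In Section \ref{Sec:3} we describe the approximate sequences of uniquely solvable problems and give a metric characterization of \eqref{K}. In Section \ref{Sec:4} we prove the main result, Theorem \ref{Thm:main}, followed by its counterparts for a prescribed solution, for weak convergence, and for bifunctions that are not lower semicontinuous. Section \ref{Sec:5} deals with perturbations and with the SVI \eqref{SVI}, for which exactly one further family of triples appears. Section \ref{Sec:6} concludes the paper.

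%======================================================================
\section{Preliminaries}\label{Sec:2}

This section fixes the terminology and records the auxiliary facts. General references are \cite{AK,BC,BV}.

Weak convergence is denoted by $\wto$, the closed ball with centre $a$ and radius $r$ by $B(a,r)$, and the distance from $x$ to a set $M$ by $d(x,M)$. For a bounded set $M$, the Kuratowski measure of noncompactness $\alpha(M)$ is the infimum of those $\delta>0$ for which $M$ has a finite cover by sets of diameter at most $\delta$.

The dimension of a convex set $K$ is that of its affine hull. If $K\ne\emptyset$ is finite-dimensional, then its relative interior $\ri K$ is nonempty and contains $(1-t)z+tq$ whenever $z\in K$, $q\in\ri K$ and $0<t\le1$. Moreover, every convex function $K\to\R$ is continuous at each point of $\ri K$.

\begin{definition}
A real function $\varphi$ on a convex set $K$ is \emph{explicitly quasiconvex} if
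\[
\varphi((1-t)x+tp)\le\max\{\varphi(x),\varphi(p)\},\quad\forall x,p\in K,\ t\in(0,1),
\]
and the inequality is strict whenever $\varphi(x)\ne\varphi(p)$. Every convex function has this property.
\end{definition}

\begin{definition}
Let $K$ be a nonempty closed convex subset of a Banach space and let $h:K\times K\to\R$. We call $h$ \emph{monotone} if $h(x,p)+h(p,x)\le0$ for all $x,p\in K$, and \emph{hemicontinuous} if
\[
\limsup_{t\to0^+}h(x+t(p-x),p)\le h(x,p),\quad\forall x,p\in K.
\]
We say that $h$ satisfies (H) if it is monotone and hemicontinuous and $h(x,x)\ge0$ for all $x\in K$. We call $h$ \emph{admissible} if it satisfies (H) and at least one of the following conditions:
\begin{itemize}
\item[(A1)] $h(x,\cdot)$ is lower semicontinuous and explicitly quasiconvex for every $x\in K$;
\item[(A2)] $\dim K<\infty$ and $h(x,\cdot)$ is convex for every $x\in K$.
\end{itemize}
We write $E(h)=\{x\in K: h(x,p)\ge0\ \forall p\in K\}$.
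\end{definition}

The assumptions on the bifunctions in \cite[Theorem 4.1]{DVX} imply (H) and (A1). The following version of Minty's lemma is known (see \cite{BS,BO}).

\begin{lemma}\label{Lem:minty}
Let $h$ be admissible on $K$ and let $z\in K$. If $h(p,z)\le0$ for all $p\in K$, then $z\in E(h)$.
\end{lemma}

\begin{proof}
Fix $p\in K$ and put $z^t=z+t(p-z)$ for $t\in(0,1)$. We have $h(z^t,z)\le0$. If $h(z^t,p)<0$, explicit quasiconvexity would give $h(z^t,z^t)<0$. Hence $h(z^t,p)\ge0$, and hemicontinuity yields $h(z,p)\ge0$.
\end{proof}

A sequence in $X$ is \emph{basic} if it is a Schauder basis of its closed linear span. Its terms are then linearly independent and its coordinate functionals are continuous. It remains basic when we pass to a subsequence or multiply the terms by nonzero scalars.

\begin{theorem}[{\cite{KP}; see \cite[Theorem 1.5.6]{AK}}]\label{Thm:KP}
Let $M$ be a bounded subset of a Banach space whose norm closure does not contain $0$. If $M$ contains no basic sequence, then the weak closure of $M$ is weakly compact and does not contain $0$.
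\end{theorem}

\begin{lemma}\label{Lem:basic}
Let $\{v_n\}\subset X\setminus\{0\}$. If no subsequence of $\{v_n/\|v_n\|\}$ converges weakly to a nonzero vector, then $\{v_n\}$ has a basic subsequence.
\end{lemma}

\begin{proof}
By Theorem \ref{Thm:KP} and the Eberlein--\v{S}mulian theorem, the set $\{v_n/\|v_n\|:n\in\mathbb N\}$ contains a basic sequence. The terms of that sequence are distinct, so it has a subsequence along which the indices $n$ increase. It remains to rescale.
\end{proof}

By a \emph{continuous norm} on $X$ we mean a norm dominated by a multiple of $\|\cdot\|$. It need not be equivalent to $\|\cdot\|$.

\begin{lemma}\label{Lem:norm}
For every basic sequence $\{v_n\}$ in $X$ there is a continuous norm $N$ on $X$ with $N(v_n)\to0$.
\end{lemma}

\begin{proof}
Let $M$ be the closed linear span of $\{v_n\}$, and let $v_k^*\in X^*$ be Hahn--Banach extensions of the coordinate functionals. The seminorm
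\[
N(x)=d(x,M)+\sum_{k=1}^\infty 2^{-k}\frac{|v_k^*(x)|}{1+\|v_k^*\|}
\]
satisfies $N(x)\le2\|x\|$ and $N(v_n)\le2^{-n}$. If $N(x)=0$, then $x\in M$ and all coordinates of $x$ vanish, so $x=0$.
\end{proof}

The last lemma is a standard form of the uniform boundedness principle for convex functions.

\begin{lemma}\label{Lem:ubp}
Let $\varphi_n:X\to\R$ be lower semicontinuous convex functions converging pointwise to $\varphi:X\to\R$. If $z_n\to z$, then $\varphi(z)\le\liminf_n\varphi_n(z_n)$.
\end{lemma}

\begin{proof}
The function $\sup_n\varphi_n$ is finite, convex and lower semicontinuous on a Banach space, hence continuous. So there are $m\in\R$ and $\rho>0$ with $\varphi_n\le m$ on $B(z,\rho)$ for all $n$. Put $s_n=\|z_n-z\|/\rho+1/n$ and $b_n=z+(z-z_n)/s_n\in B(z,\rho)$. Then $(1+s_n)z=z_n+s_nb_n$, and so $(1+s_n)\varphi_n(z)\le\varphi_n(z_n)+s_nm$. Now let $n\to\infty$.
\end{proof}

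%======================================================================
\section{Approximate Sequences, Basic Sequences and a Metric Characterization}\label{Sec:3}

We now examine how an approximate sequence can fail to converge when the solution is unique. From here on $X$, $Y$, $C$, $Q$ and $A$ are as in Section \ref{Sec:1}, and $S\subset C\times Q$ is the solution set of the SEP \eqref{SEP}. We always assume that
\[
\Gamma:=C\cap A^{-1}(Q)\neq\emptyset,
\]
since otherwise $S$ is empty for all $f$ and $g$.

\begin{definition}[cf.\ \cite{DVX}]
A sequence $\{(x_n,y_n)\}\subset C\times Q$ is an \emph{approximate sequence} if there are numbers $0<\epsilon_n\to0$ with
\[
\begin{cases}
\|y_n-Ax_n\|\le\epsilon_n,\\
f(x_n,p)\ge-\epsilon_n,\quad\forall p\in C,\\
g(y_n,q)\ge-\epsilon_n,\quad\forall q\in Q.
\end{cases}
\]
The SEP is \emph{well-posed} (respectively, \emph{weakly well-posed}) if $S$ consists of one point and all approximate sequences converge to it in norm (respectively, weakly). It is \emph{generalized well-posed} if $S\ne\emptyset$ and each approximate sequence has a subsequence converging in norm to a point of $S$.
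\end{definition}

\begin{definition}
A sequence $\{x_n\}\subset C$ is \emph{asymptotically feasible} if $d(Ax_n,Q)\to0$.
\end{definition}

Thus \eqref{K} says that bounded asymptotically feasible sequences have convergent subsequences. A weak limit of an asymptotically feasible sequence lies in $\Gamma$, because $C$ is weakly closed and the continuous convex function $d(A\,\cdot,Q)$ is weakly lower semicontinuous.

The following simple problems will serve as test cases.

\begin{definition}
A \emph{norm problem centred at} $a\in\Gamma$ is an SEP with
\[
f(x,p)=N(p-a)-N(x-a),\qquad g=0,
\]
where $N$ is a continuous norm on $X$.
\end{definition}

These bifunctions are Lipschitz, convex in the second variable, and satisfy (H). So they meet all the requirements on the bifunctions in \cite[Theorem 4.1]{DVX}. The solution set of a norm problem centred at $a$ is $\{(a,Aa)\}$.

\begin{lemma}\label{Lem:seg}
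Let $h$ be admissible on $K$ and let $a\in E(h)$. Let $x_n\in K$ satisfy $h(x_n,p)\ge-\epsilon_n$ for all $p\in K$, where $0<\epsilon_n\to0$. If $t_n\in[0,1]$ and $z_n:=a+t_n(x_n-a)\wto z$, then $z\in E(h)$.
\end{lemma}

\begin{proof}
Since $K$ is weakly closed, $z\in K$. Monotonicity gives $h(p,a)\le0$ and $h(p,x_n)\le\epsilon_n$. By quasiconvexity,
\begin{equation}\label{eq:seg}
h(p,z_n)\le\epsilon_n,\quad\forall p\in K.
\end{equation}

Suppose that (A1) holds. For $p\in K$ and $\delta>0$, the set $\{x\in K:h(p,x)\le\delta\}$ is closed and convex, and it contains $z_n$ for large $n$. Hence it contains $z$. Thus $h(p,z)\le0$ for all $p\in K$, and Lemma \ref{Lem:minty} applies.

Suppose that (A2) holds. Then $z_n\to z$ in norm. Fix $q\in\ri K$ and $t\in(0,1)$, and put $z^t=(1-t)z+tq\in\ri K$. The convex function $h(z^t,\cdot)$ is continuous at $z^t$. Using its convexity and \eqref{eq:seg} with $p=z^t$, we get
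\[
0\le h(z^t,z^t)=\lim_{n\to\infty}h\bigl(z^t,(1-t)z_n+tq\bigr)\le t\,h(z^t,q).
\]
Hence $h(z^t,q)\ge0$, and hemicontinuity gives $h(z,q)\ge0$ for every $q\in\ri K$. Now let $p\in K$, $q\in\ri K$ and $s\in(0,1)$. Since $(1-s)p+sq\in\ri K$,
\[
0\le h(z,(1-s)p+sq)\le(1-s)h(z,p)+s\,h(z,q).
\]
Letting $s\to0$ gives $h(z,p)\ge0$.
\end{proof}

\begin{lemma}\label{Lem:split}
Let $f$ and $g$ be admissible, let $(a,Aa)\in S$, and let $\{(x_n,y_n)\}$ be an approximate sequence. Let $t_n\in[0,1]$ and $z_n=a+t_n(x_n-a)$. Then $\{z_n\}$ is asymptotically feasible, and $(z,Az)\in S$ whenever $z$ is the weak limit of a subsequence of $\{z_n\}$.
\end{lemma}

\begin{proof}
We have $z_n\in C$ and $w_n:=Aa+t_n(y_n-Aa)\in Q$. Moreover, $w_n-Az_n=t_n(y_n-Ax_n)\to0$, which proves the first assertion. If $z_{n_k}\wto z$, then $w_{n_k}\wto Az$, and Lemma \ref{Lem:seg} gives $z\in E(f)$ and $Az\in E(g)$.
\end{proof}

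The first part of the next theorem is a form of \cite[Theorem 4.1]{DVX} that needs no compactness at all. The second part shows that it is sharp.

\begin{theorem}\label{Thm:alt}
Let $a\in\Gamma$.
\begin{itemize}
\item[(i)] Let $f$ and $g$ be admissible and let $(a,Aa)\in S$. Then $(a,Aa)$ is the only solution if and only if, for every approximate sequence $\{(x_n,y_n)\}$, either $(x_n,y_n)\to(a,Aa)$ or $\{x_n-a\}$ has a basic subsequence.
\item[(ii)] Let $\{x_n\}$ be asymptotically feasible and let $\{x_n-a\}$ be basic. Then there are $y_n\in Q$ such that $\{(x_n,y_n)\}$ is an approximate sequence for a norm problem centred at $a$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $S=\{(a,Aa)\}$ and suppose that an approximate sequence $\{(x_n,y_n)\}$ does not converge to $(a,Aa)$. Then $x_n\not\to a$, because $y_n-Ax_n\to0$. Passing to a subsequence, we may assume that $\|x_n-a\|\ge r>0$. If a subsequence of $(x_n-a)/\|x_n-a\|$ converges weakly to $e$, then Lemma \ref{Lem:split} with $t_n=r/\|x_n-a\|$ shows that $(a+re,A(a+re))\in S$. Hence $e=0$, and Lemma \ref{Lem:basic} provides a basic subsequence. Conversely, a second solution gives a constant approximate sequence for which both alternatives fail.

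(ii) Lemma \ref{Lem:norm} gives a continuous norm $N$ with $N(x_n-a)\to0$. Choose $y_n\in Q$ with $\|y_n-Ax_n\|\le d(Ax_n,Q)+1/n$. Since $N(p-a)-N(x_n-a)\ge-N(x_n-a)$, we may take $\epsilon_n=N(x_n-a)+d(Ax_n,Q)+1/n$.
\end{proof}

\begin{lemma}\label{Lem:obs}
Let $a\in\Gamma$ and let $\{x_n\}$ be an asymptotically feasible sequence of one of the following types:
\begin{itemize}
\item[(1)] $\{x_n\}$ is bounded and has no weakly convergent subsequence;
\item[(2)] $x_n\wto a$ and $\inf_n\|x_n-a\|>0$;
\item[(3)] $\|x_n\|\to\infty$ and $x_n/\|x_n\|\wto0$.
\end{itemize}
Then a subsequence of $\{x_n\}$ is the first component of an approximate sequence for a norm problem centred at $a$. This problem is not well-posed. In cases (1) and (3) it is not weakly well-posed either.
\end{lemma}

\begin{proof}
In each case $x_n\ne a$ for large $n$, and for these $n$ we put $e_n=(x_n-a)/\|x_n-a\|$. In cases (2) and (3) we have $e_n\wto0$. In case (1) the sequence $\{e_n\}$ has no weakly convergent subsequence. Indeed, along a further subsequence the numbers $\|x_n-a\|$ would converge, and then $x_n$ would converge weakly. So Lemma \ref{Lem:basic} and Theorem \ref{Thm:alt}(ii) apply in all three cases. Finally, no subsequence of $\{x_n\}$ converges to $a$ in norm, and in cases (1) and (3) no subsequence converges weakly.
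\end{proof}

We close the section with a characterization of \eqref{K} of Furi--Vignoli type and some criteria. For $a\in\Gamma$ and $r,\epsilon>0$, put
\[
\Gamma_{a,r}(\epsilon)=\{x\in C\cap B(a,r): d(Ax,Q)\le\epsilon\}.
\]

\begin{theorem}\label{Thm:metric}
The following statements hold.
\begin{itemize}
\item[(i)] For any fixed $a\in\Gamma$ and $r>0$, condition \eqref{K} holds if and only if $\alpha(\Gamma_{a,r}(\epsilon))\to0$ as $\epsilon\to0$.
\item[(ii)] If $C$ is locally compact, then \eqref{K} holds.
\item[(iii)] If $A(C)$ meets the interior of $Q$, then \eqref{K} holds if and only if $\Gamma$ is locally compact.
\item[(iv)] If $C=X$ and $Q=\{0\}$, then \eqref{K} holds if and only if $A$ has finite-dimensional kernel and closed range.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $\epsilon\mapsto\alpha(\Gamma_{a,r}(\epsilon))$ is nondecreasing. If its limit at $0$ exceeds $2\delta>0$, then no set $\Gamma_{a,r}(\epsilon)$ is covered by finitely many balls of radius $\delta$. We can therefore choose inductively $x_n\in\Gamma_{a,r}(1/n)$ with $\|x_n-x_m\|>\delta$ for all $m<n$, and \eqref{K} fails.

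Conversely, let the limit be $0$ and let $\{x_n\}$ be bounded and asymptotically feasible. Choose $t\in(0,1]$ so that all the points $z_n=a+t(x_n-a)$ lie in $B(a,r)$. Since $d(Az_n,Q)\le t\,d(Ax_n,Q)$, each set $\Gamma_{a,r}(\epsilon)$ contains all but finitely many $z_n$. Hence $\{z_n\}$ is totally bounded, and so is $\{x_n\}$.

(ii) The set $C\cap B(a,r)$ is compact for small $r$, so (i) applies.

(iii) Condition \eqref{K} makes the closed bounded subsets of $\Gamma$ compact. Conversely, let $\Gamma$ be locally compact. Choose $a\in C$ and $\rho,r>0$ such that $B(Aa,\rho)\subset Q$ and $\Gamma\cap B(a,r)$ is compact. Given $x\in\Gamma_{a,r}(\epsilon)$, take $y\in Q$ with $\|Ax-y\|\le\delta:=2\epsilon$, and put $x'=(\rho x+\delta a)/(\rho+\delta)$. Then
\[
Ax'=\frac{\rho}{\rho+\delta}\,y+\frac{\delta}{\rho+\delta}\Bigl(Aa+\frac{\rho}{\delta}(Ax-y)\Bigr)\in Q.
\]
Thus $x'\in\Gamma\cap B(a,r)$ and $\|x-x'\|\le\delta r/\rho$. It follows that $\alpha(\Gamma_{a,r}(\epsilon))\le4\epsilon r/\rho$, and (i) applies.

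(iv) This is the classical description of upper semi-Fredholm operators. Both conditions imply $\dim\ker A<\infty$, so we may write $X=\ker A\oplus M$ with $M$ closed. The range of $A$ is closed if and only if $A$ is bounded below on $M$. In that case $Ax_n\to0$ forces the $M$-components of $x_n$ to tend to $0$, and \eqref{K} follows. Otherwise there are unit vectors $x_n\in M$ with $Ax_n\to0$. They have no convergent subsequence, since $M\cap\ker A=\{0\}$.
\end{proof}

\begin{example}
Let $X=Y=C=\ell_2$, $Q=\{0\}$ and $A(\xi_k)=(\xi_k/k)$. Then $\Gamma=\{0\}$, but the unit vectors violate \eqref{K}. So \eqref{K} is not a property of the feasible set alone.
\end{example}

%======================================================================
\section{Equivalence of Well-Posedness and Uniqueness of Solution}\label{Sec:4}

We can now identify the triples $(C,Q,A)$ for which unique solvability and well-posedness coincide.

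\begin{theorem}\label{Thm:main}
Let $C$ and $Q$ be closed convex subsets of real Banach spaces $X$ and $Y$, and let $A:X\to Y$ be a bounded linear operator with $C\cap A^{-1}(Q)\ne\emptyset$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{K} holds.
\item[(b)] For all admissible $f$ and $g$, the SEP \eqref{SEP} is generalized well-posed if and only if its solution set is nonempty and bounded.
\item[(c)] For all admissible $f$ and $g$, the SEP \eqref{SEP} is well-posed if and only if it has a unique solution.
\item[(d)] Every norm problem is well-posed.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Every sequence in $S$ is an approximate sequence. So generalized well-posedness makes $S$ nonempty and compact.

Conversely, let $S$ be nonempty and bounded. Fix $(a,Aa)\in S$ and $r>0$ such that $\|x-a\|<r$ for all $(x,Ax)\in S$. Given an approximate sequence $\{(x_n,y_n)\}$, put
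\begin{equation}\label{eq:trunc}
t_n=\frac{r}{\max\{r,\|x_n-a\|\}},\qquad z_n=a+t_n(x_n-a).
\end{equation}
Then $\|z_n-a\|=\min\{r,\|x_n-a\|\}$. By Lemma \ref{Lem:split} and \eqref{K}, a subsequence $\{z_{n_k}\}$ converges in norm to a point $z$ with $(z,Az)\in S$. In particular $\|z-a\|<r$. So for large $k$ we have $\|z_{n_k}-a\|<r$, which forces $t_{n_k}=1$. Hence $x_{n_k}\to z$ and $y_{n_k}\to Az$.

(b)$\Rightarrow$(c). A well-posed problem has a unique solution by definition. If $S=\{u\}$, then by (b) every subsequence of an approximate sequence has a further subsequence converging to $u$. Hence the whole sequence converges to $u$.

(c)$\Rightarrow$(d). A norm problem has admissible bifunctions and a unique solution.

(d)$\Rightarrow$(a). Suppose that $\{x_n\}$ is bounded and asymptotically feasible and has no norm convergent subsequence. If it has no weakly convergent subsequence, it is of type (1) in Lemma \ref{Lem:obs}, with any $a\in\Gamma$. Otherwise a subsequence converges weakly to some $a\in\Gamma$. After finitely many terms are discarded, that subsequence is of type (2). In both cases Lemma \ref{Lem:obs} contradicts (d).
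\end{proof}

\begin{remark}
The class of bifunctions in \cite[Theorem 4.1]{DVX} contains those of the norm problems and is contained in the admissible class. So that theorem holds for a triple $(C,Q,A)$ with $\Gamma\ne\emptyset$ precisely when \eqref{K} does. Taking $C=X$ and $Q=Y$, we see that it holds for all triples in a given pair of spaces if and only if $\dim X<\infty$. The dimension of $Y$ plays no role.
\end{remark}

\begin{example}
Let $X=Y=\ell_2$, $A=I$ and
\[
C=\{(\xi_k):\xi_k\ge0\ \forall k\},\qquad Q=\{(\xi_k):\xi_k\le1/k\ \forall k\}.
\]
Neither set is locally compact, while $\Gamma$ is the compact, infinite-dimensional Hilbert cube. For $x=(\xi_k)\in C$, the point $x'=(\min\{\xi_k,1/k\})$ lies in $\Gamma$ and $\|x-x'\|=d(x,Q)$. Hence \eqref{K} holds, and every uniquely solvable SEP with these constraints and admissible bifunctions is well-posed.

For instance, let $\varphi(x)=\sum_k\xi_k^2/k$, and let both bifunctions be given by $(x,p)\mapsto\varphi(p)-\varphi(x)$. The unit vectors and their negatives show that the equilibrium problems on $C$ and on $Q$ are both ill-posed. The split problem is nevertheless well-posed.
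\end{example}

\begin{example}
Explicit quasiconvexity cannot be weakened to quasiconvexity in (A1). Let $X=Y=Q=\R$, $C=[0,\infty)$, $A=I$, $g=0$ and $f(x,p)=e^{-x}\min\{p-x,0\}$. Then $f$ is continuous, satisfies (H), and is quasiconvex in $p$. The only solution is $(0,0)$, but $\{(n,n)\}$ is an approximate sequence.
\end{example}

When \eqref{K} fails, uniqueness may still imply well-posedness if the solution is suitably located, and it may still imply weak well-posedness. Both situations can be described exactly. We use the following condition, which is automatic when $X$ is reflexive:
\begin{equation}\tag{W}\label{W}
\begin{gathered}
\text{every bounded asymptotically feasible sequence}\\
\text{has a weakly convergent subsequence.}
\end{gathered}
\end{equation}

\begin{theorem}\label{Thm:point}
Let $a\in\Gamma$, and let $\mathcal P_a$ be the class of problems \eqref{SEP} with admissible bifunctions and $S=\{(a,Aa)\}$.
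\begin{itemize}
\item[(i)] All problems in $\mathcal P_a$ are well-posed if and only if \eqref{W} holds and every asymptotically feasible sequence converging weakly to $a$ converges in norm.
\item[(ii)] All problems in $\mathcal P_a$ are weakly well-posed if and only if \eqref{W} holds and no asymptotically feasible sequence satisfies both $\|x_n\|\to\infty$ and $x_n/\|x_n\|\wto0$.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{Lem:obs}, using types (1) and (2) for (i), and types (1) and (3) for (ii).

For sufficiency, assume \eqref{W} and let $\{(x_n,y_n)\}$ be an approximate sequence for a problem in $\mathcal P_a$. Suppose that $t_n\in[0,1]$ and that $z_n=a+t_n(x_n-a)$ is bounded. By \eqref{W} and Lemma \ref{Lem:split}, every subsequence of $\{z_n\}$ has a further subsequence converging weakly to $a$. Therefore
\begin{equation}\label{eq:weak}
z_n\wto a.
\end{equation}

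(i) Define $t_n$ by \eqref{eq:trunc} with $r=1$. By \eqref{eq:weak} and the hypothesis, $\min\{1,\|x_n-a\|\}=\|z_n-a\|\to0$. Hence $x_n\to a$ and $y_n\to Aa$.

(ii) If $\{x_n\}$ were unbounded, we could pass to a subsequence with $1\le\|x_n\|\to\infty$. Then \eqref{eq:weak} with $t_n=1/\|x_n\|$ would give $x_n/\|x_n\|\wto0$, contrary to the hypothesis. So $\{x_n\}$ is bounded, and \eqref{eq:weak} with $t_n=1$ gives $x_n\wto a$. Hence also $y_n\wto Aa$.
\end{proof}

\begin{example}
The second condition in (i) is a property of Kadec--Klee type. Let $C$ be the closed unit ball of a Hilbert space, and let $Y$, $Q$ and $A$ be arbitrary. If $x_n\in C$, $x_n\wto a$ and $\|a\|=1$, then $\|x_n-a\|^2\le2-2\langle x_n,a\rangle\to0$. So every uniquely solvable SEP with admissible bifunctions is weakly well-posed, and it is well-posed if its solution $(a,Aa)$ satisfies $\|a\|=1$.
\end{example}

Through (A2), Theorem \ref{Thm:main} removes lower semicontinuity from \cite[Theorem 4.1]{DVX}. The next theorem determines all triples for which this removal is possible.

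\begin{theorem}\label{Thm:nolsc}
The following statements are equivalent.
\begin{itemize}
\item[(a)] For all $f$ and $g$ which satisfy {\rm(H)} and are convex in the second variable, the SEP \eqref{SEP} is well-posed if and only if it has a unique solution.
\item[(b)] Condition \eqref{K} holds; $\dim C<\infty$ or $\Gamma$ is a singleton; and $\dim Q<\infty$ or $A(\Gamma)$ is a singleton.
\end{itemize}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) of Theorem \ref{Thm:main} use admissibility only through Lemma \ref{Lem:split}. So it suffices to verify the conclusion of that lemma. Its first assertion does not involve the bifunctions, and it shows that the weak limit $z$ lies in $\Gamma$. If $\dim C<\infty$, then $z\in E(f)$ by Lemma \ref{Lem:seg}. If $\Gamma$ is a singleton, then $z=a\in E(f)$. In the same way $Az\in E(g)$, either by Lemma \ref{Lem:seg} or because $Az=Aa$.

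(a)$\Rightarrow$(b). Statement (a) covers the norm problems, so \eqref{K} holds by Theorem \ref{Thm:main}.

For the other two conditions we use a discontinuous norm. Let $K$ be an infinite-dimensional closed convex subset of a Banach space, and let $u\ne v$ be points of $K$. Choose $c_n\in K$ so that $v-u,\,c_1-u,\,c_2-u,\dots$ are linearly independent. Choose $\delta_n\in(0,1)$ so that $v_n:=v+\delta_n(c_n-v)\to v$. The vectors $n(v_n-u)$ are linearly independent, and we extend them to a Hamel basis of the space. Let $N(x)$ be the sum of the absolute values of the coordinates of $x$ in this basis. Then $N$ is a norm, so it is convex and continuous on every line. Consequently
\[
h(x,p)=N(p-u)-N(x-u)
\]
satisfies (H) on $K$ and is convex in $p$. Moreover, $E(h)=\{u\}$ and $h(v_n,p)\ge-1/n$ for all $p\in K$.

Suppose that $\dim C=\infty$ and that $\Gamma$ contains points $a\ne b$. Apply the construction to $(K,u,v)=(C,a,b)$, and take $f=h$ and $g=0$. Then $S=\{(a,Aa)\}$, while $\{(v_n,Ab)\}$ is an approximate sequence converging to $(b,Ab)$. This contradicts (a).

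Suppose that $\dim Q=\infty$ and that $\Gamma$ contains points $a,b$ with $Aa\ne Ab$. Apply the construction to $(K,u,v)=(Q,Aa,Ab)$, and take $g=h$ and $f(x,p)=d(p,[a,b])-d(x,[a,b])$. Then $E(f)$ is the segment $[a,b]$, on which $A$ is injective. So $S=\{(a,Aa)\}$. The approximate sequence $\{(b,v_n)\}$ again contradicts (a).
\end{proof}

\begin{example}
Let $X=Y=Q=\R$, $C=[0,1]$, $A=I$, $g=0$ and
\[
f(x,p)=\begin{cases}x(p-x),&p<1,\\ x(1-x)+(1-x)^2,&p=1.\end{cases}
\]
The sum $f(x,p)+f(p,x)$ equals $-(x-p)^2$ if $x,p<1$, and equals $0$ otherwise. Also, $f$ vanishes on the diagonal, is continuous in $x$, and is convex in $p$. The only solution is $(0,0)$, so the problem is well-posed by Theorem \ref{Thm:nolsc}. It is not covered by \cite[Theorem 4.1]{DVX}, since $f(x,\cdot)$ is not lower semicontinuous at $1$ when $x<1$.
\end{example}

%======================================================================
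\section{Perturbations and Split Variational Inequalities}\label{Sec:5}

We first show that \eqref{K} also governs Levitin--Polyak (LP) well-posedness by perturbations. As in \cite{DGR}, the bifunctions are for this purpose defined on $X\times X$ and $Y\times Y$.

\begin{definition}\label{Def:LP}
A \emph{perturbation} of $(f,g,A)$ is a sequence $\{(f_n,g_n,A_n)\}$ with the following properties. The bifunctions $f_n:X\times X\to\R$ and $g_n:Y\times Y\to\R$ are monotone, are convex and lower semicontinuous in the second variable, and converge pointwise to $f$ and $g$. The operators $A_n:X\to Y$ are bounded and linear, and $\|A_n-A\|\to0$.

A sequence $\{(x_n,y_n)\}\subset X\times Y$ is an \emph{LP approximate sequence} if, for some perturbation and some $0<\epsilon_n\to0$,
\[
\begin{cases}
d(x_n,C)\le\epsilon_n,\quad d(y_n,Q)\le\epsilon_n,\quad\|y_n-A_nx_n\|\le\epsilon_n,\\
f_n(x_n,p)\ge-\epsilon_n,\quad\forall p\in C,\\
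g_n(y_n,q)\ge-\epsilon_n,\quad\forall q\in Q.
\end{cases}
\]
\end{definition}

\begin{theorem}\label{Thm:LP}
Condition \eqref{K} is equivalent to the following statement: whenever the restrictions of $f$ and $g$ to $C\times C$ and $Q\times Q$ are admissible and $S$ is nonempty and bounded, every LP approximate sequence has a subsequence converging to a point of $S$.

In particular, if \eqref{K} holds and such a problem has a unique solution, then every LP approximate sequence converges to it.
\end{theorem}

\begin{proof}
Applied to norm problems and constant perturbations, the statement gives Theorem \ref{Thm:main}(d), and hence \eqref{K}.

Conversely, assume \eqref{K} and let $\{(x_n,y_n)\}$ be an LP approximate sequence. Fix $(a,Aa)\in S$ and $r>0$ with $\|x-a\|<r$ for all $(x,Ax)\in S$. Define $t_n$ and $z_n$ by \eqref{eq:trunc}, and put $w_n=Aa+t_n(y_n-Aa)$. Convexity of the distance functions gives $d(z_n,C)\le\epsilon_n$ and $d(w_n,Q)\le\epsilon_n$. Since $t_n\|x_n\|\le r+\|a\|$,
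\[
\|w_n-Az_n\|=t_n\|y_n-Ax_n\|\le\epsilon_n+(r+\|a\|)\|A_n-A\|\to0.
\]
Choose $c_n\in C$ with $\|c_n-z_n\|\le2\epsilon_n$. Then $\{c_n\}$ is bounded and asymptotically feasible. By \eqref{K} we may pass to a subsequence along which $z_n\to z\in\Gamma$ and $w_n\to Az$.

Let $p\in C$. By the monotonicity and convexity of $f_n$,
\[
f_n(p,z_n)\le\max\{f_n(p,a),f_n(p,x_n)\}\le\max\{f_n(p,a),\epsilon_n\}.
\]
Here $f_n(p,a)\to f(p,a)\le-f(a,p)\le0$. Lemma \ref{Lem:ubp} therefore gives $f(p,z)\le0$, and $z\in E(f)$ by Lemma \ref{Lem:minty}. The same argument with $g_n$ and $w_n$ gives $Az\in E(g)$. Thus $(z,Az)\in S$ and $\|z-a\|<r$. So $t_n=1$ for large $n$ in the subsequence, and $(x_n,y_n)=(z_n,w_n)\to(z,Az)$ along it.

The last assertion follows by applying this to every subsequence.
\end{proof}

\begin{remark}
In \cite[Theorem 8]{DGR} both spaces are finite-dimensional, the operator $A$ is fixed, and the solution is unique. For perturbations as in Definition \ref{Def:LP}, Theorem \ref{Thm:LP} replaces the first restriction by a necessary and sufficient condition, lets $A$ vary, and allows any nonempty bounded solution set.
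\end{remark}

We turn to the SVI \eqref{SVI} in Hilbert spaces, regarded as the SEP with
\[
f(x,p)=\langle Fx,p-x\rangle,\qquad g(y,q)=\langle Gy,q-y\rangle.
\]
An operator $F:X\to X$ is monotone if $\langle Fx-Fp,x-p\rangle\ge0$ for all $x,p$, and hemicontinuous if it is weakly continuous on lines. If $F$ and $G$ have both properties, then $f$ and $g$ are admissible. The bifunctions of norm problems are not of this form, so Theorem \ref{Thm:main} does not show that \eqref{K} is necessary here. In fact there is exactly one exception.

\begin{theorem}\label{Thm:SVI}
Let $X$ and $Y$ be real Hilbert spaces. The following statements are equivalent.
\begin{itemize}
\item[(a)] For all monotone hemicontinuous $F$ and $G$, the SVI \eqref{SVI} is well-posed if and only if it has a unique solution.
\item[(b)] The same equivalence holds whenever $F$ and $G$ are Lipschitz continuous gradients of convex functions.
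\item[(c)] Condition \eqref{K} holds, or $C$ is an affine subspace on which $A$ is constant.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is clear.

(c)$\Rightarrow$(a). Under \eqref{K} we apply Theorem \ref{Thm:main}. Let $C$ be affine and let $A$ be constant on $C$. Suppose that $S=\{(a,Aa)\}$, and let $\{(x_n,y_n)\}$ be an approximate sequence. The functional $\langle Fx_n,\cdot\rangle$ is bounded below on the linear subspace $C-x_n$, so it vanishes there. Thus $x_n\in E(f)$. Also $Ax_n=Aa\in E(g)$. Uniqueness gives $x_n=a$, and then $y_n\to Aa$.

(b)$\Rightarrow$(c). Suppose that (c) fails. Since \eqref{K} fails and $X$ is reflexive, there are $a\in\Gamma$, $x_n\in C$ and $y_n\in Q$ with
\[
x_n\wto a,\qquad\inf_n\|x_n-a\|>0,\qquad y_n-Ax_n\to0.
\]

We begin with a construction that applies to any $\ell\in X$ and $c\in C$ with $\gamma:=\langle\ell,c-a\rangle>0$. Put
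\[
\delta_n=\frac{|\langle\ell,x_n-a\rangle|}{\gamma}+\frac1n,\qquad x_n'=(1-\delta_n)x_n+\delta_nc,\qquad s_n=\langle\ell,x_n'-a\rangle.
\]
Then $\delta_n\to0$, and we discard the finitely many $n$ with $\delta_n\ge1$. Now $x_n'\in C$ and $x_n'-x_n\to0$. In particular $x_n'\wto a$, $x_n'\not\to a$ and $y_n-Ax_n'\to0$. Also $s_n\ge\gamma/n>0$ and $s_n\to0$. Let
\[
D=\Bigl\{a+\sum_n\lambda_n(x_n'-a):\ \lambda_n\ge0,\ \sum_n\lambda_n\le1\Bigr\}\subset C.
\]
Since $x_n'-a\wto0$, the map $\lambda\mapsto\sum_n\lambda_n(x_n'-a)$ from $\ell_1=c_0^*$ to $X$ is weak$^*$-to-weak continuous. The set of coefficient sequences in the definition of $D$ is convex and weak$^*$ compact. Hence $D$ is convex and weakly compact. It contains $a$ and all the $x_n'$, and since every $s_n$ is positive,
\begin{equation}\label{eq:D}
\langle\ell,x-a\rangle>0,\quad\forall x\in D\setminus\{a\}.
\end{equation}

We shall use two standard facts \cite{BC}. The convex function $\frac12d(\cdot,D)^2$ has the Lipschitz gradient $I-P_D$, where $P_D$ is the metric projection. The solutions of the variational inequality for the gradient of a convex function on a convex set are the minimizers of that function on the set.

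\emph{Case 1: $C$ is not affine.} Take a point $b\notin C$ in the affine hull of $C$, and put $\ell=P_Cb-b\ne0$. Then $\langle\ell,p-P_Cb\rangle\ge0$ for all $p\in C$, so $\langle\ell,\cdot\rangle$ is bounded below on $C$. It is not constant on $C$. Otherwise it would be constant on the affine hull, whereas $\langle\ell,P_Cb-b\rangle>0$. If $a$ maximizes $\langle\ell,\cdot\rangle$ on $C$, we replace $\ell$ by $-\ell$. In either event
\[
m:=\inf_{p\in C}\langle\ell,p-a\rangle>-\infty,
\]
and there is $c\in C$ with $\langle\ell,c-a\rangle>0$. Carry out the construction with $\ell$ and $c$. Let $G=0$, and let $F$ be the gradient of
\[
\varphi(x)=\tfrac12d(x,D)^2+\tfrac12\langle\ell,x-a\rangle^2.
\]
By \eqref{eq:D}, the nonnegative function $\varphi$ vanishes exactly at $a$. So $S=\{(a,Aa)\}$. On the other hand $Fx_n'=s_n\ell$, whence
\[
\inf_{p\in C}\langle Fx_n',p-x_n'\rangle=s_n(m-s_n)\to0.
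\]
Thus $\{(x_n',y_n)\}$ is an approximate sequence that does not converge to $(a,Aa)$, and (b) fails.

\emph{Case 2: $C$ is affine and $A$ is not constant on $C$.} Take $c\in C$ with $\eta:=A(c-a)\ne0$. Replacing $c$ by $2a-c\in C$ changes the sign of $\eta$. So, after passing to a subsequence, we may assume that $\langle\eta,y_n-Aa\rangle\le0$ for all $n$. Put $\ell=A^*\eta$, so that $\langle\ell,c-a\rangle=\|\eta\|^2>0$, and carry out the construction. Let
\[
Fx=x-P_Dx,\qquad Gy=\max\{\langle\eta,y-Aa\rangle,0\}\,\eta.
\]
Here $G$ is the Lipschitz gradient of the convex function $\frac12\max\{\langle\eta,\cdot-Aa\rangle,0\}^2$. We have $E(f)=D$ and $E(g)=\{y\in Q:\langle\eta,y-Aa\rangle\le0\}$. Since $\langle\eta,Ax-Aa\rangle=\langle\ell,x-a\rangle$, it follows from \eqref{eq:D} that $S=\{(a,Aa)\}$. But $Fx_n'=0$ and $Gy_n=0$. So $\{(x_n',y_n)\}$ is an approximate sequence that does not converge to $(a,Aa)$, and (b) fails again.
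\end{proof}

\begin{remark}
Take $Y=\{0\}$ in Theorem \ref{Thm:SVI} and use Theorem \ref{Thm:metric}(iii). It follows that all uniquely solvable monotone hemicontinuous variational inequalities on a closed convex subset $C$ of a Hilbert space are well-posed, in the sense used here, if and only if $C$ is locally compact or affine. For equilibrium problems, Theorem \ref{Thm:main} leaves only the locally compact sets.
\end{remark}

%======================================================================
\section{Conclusion}\label{Sec:6}

We have shown that, in arbitrary real Banach spaces, condition \eqref{K} is necessary and sufficient for uniqueness to imply well-posedness of the SEP \eqref{SEP} for all admissible bifunctions. The same condition governs generalized well-posedness and Levitin--Polyak well-posedness by perturbations. We have also found the exact conditions for a prescribed solution, for weak well-posedness, for bifunctions without lower semicontinuity, and for the SVI \eqref{SVI} in Hilbert spaces.

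The operators constructed in the proof of Theorem \ref{Thm:SVI} are nonlinear. This suggests a question that we have not settled:

\noindent For which triples $(C,Q,A)$ does uniqueness imply well-posedness of the SVI \eqref{SVI} for all continuous \emph{affine} monotone operators $F$ and $G$?

\end{document}
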